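\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\id}{\operatorname{I}}
\newcommand{\E}{\mathbb E}

\title[A short proof for Markov chains observed at random times]{A short proof of asymptotic normality for a Markov chain observed at random times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Barsotti, De Castro, Espinasse and Rochet estimate the transition matrix of a randomly sampled Markov chain by minimizing a commutator, and prove that their estimator is consistent and asymptotically Gaussian. We give a complete proof of this theorem in little more than a page. It rests on a single identity, which says that the powers of a matrix with unit row sums have unit row sums. Taken at $z=1$, the identity gives almost sure consistency; taken at $z=\sqrt{-1}$, it gives the Gaussian limit. No ergodic theorem, central limit theorem or delta method is used.
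\end{abstract}

\maketitle

\section{Introduction}

Inference for a finite Markov chain is classically based on its transition frequencies \cite{AG,Bil}. When the chain is seen only at random times, these frequencies estimate a mixture of powers of the transition matrix, from which the matrix itself has to be recovered. This has been done both for unobserved time gaps \cite{BDER,BPR} and for observed ones \cite{AP}.

\subsection{Problem}
Let $P$ be the transition matrix of the underlying chain, $Q$ that of the observed chain, and $\hat Q$ the empirical version of $Q$. The estimator of \cite{BDER} is the matrix that comes closest to commuting with $\hat Q$, among those with unit row sums and prescribed zeros. The main result of that paper, Theorem 3.2, states its consistency and its Gaussian limit.

\medskip
\noindent\textbf{Problem}: \emph{How much of the limit theory of Markov chains does this theorem need?}
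\medskip

The original proof has two layers. The outer one differentiates the estimator with respect to $\hat Q$ and applies the delta method. Later work shows how to replace this layer by a least-squares identity: see the proof of \cite[Theorem 3.1]{BPR}, and \cite[Theorem 10]{DER} for the analogous estimator of a symmetric matrix. This is the simplest route known to us.

All the probability lies in the inner layer, the asymptotic normality of $\hat Q$. It is quoted from the literature in \cite{BDER,BPR} and is a hypothesis in \cite{DER}. It is also the input to the recent calculus for plug-in estimators in \cite{GTV}. Its usual proofs first call on the ergodic theorem for the occupation frequencies, and then take one of two paths. One may realize the chain on an array of independent variables, control the random number of draws in each row by a maximal inequality, and apply the multinomial central limit theorem \cite{Bil}. Or one may apply a central limit theorem for martingales \cite{BilBook}.

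\subsection{Main result}
Our answer is the following: \emph{The theorem can be proved at full strength, and with almost sure consistency, without any of this theory. The whole inner layer follows from the equality $\nu R^{n-1}\mathbf 1=1$, where $\nu$ is the initial distribution and $R$ is a perturbation of $Q$ with unit row sums.}

A real perturbation takes the place of the ergodic theorem, and the same perturbation multiplied by $\sqrt{-1}$ takes the place of the central limit theorem. There are no return times, auxiliary variables, maximal inequalities or mixing estimates, and the initial distribution plays no role. Apart from Markov's inequality, the Borel--Cantelli lemma and dominated convergence, we use only the following textbook facts.
\begin{itemize}
\item An irreducible stochastic matrix has exactly one invariant distribution, which is positive. If the matrix is also aperiodic, all its large powers are positive.
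\item (L\'evy) Random vectors converge in distribution to $U$ if their characteristic functions converge pointwise to that of $U$.
\item (Slutsky) If $U_n\to U$ in distribution and the matrices $M_n$ tend in probability to a constant $M$, then $M_nU_n\to MU$ in distribution.
\end{itemize}

The individual devices are not new. Products of expectation one were used to prove central limit theorems by Salem and Zygmund \cite{SZ} and by McLeish \cite{McL}, whose argument we follow in the imaginary case. In the real case we use a Chernoff-type bound and identify the limit points of the occupation frequencies by their invariance, in the spirit of Breiman \cite{Bre}. The final least-squares step is that of \cite{BPR,DER}. The simplification consists in drawing both limit theorems from one formula, so that the argument can be written out from the definition of the model to the conclusion.

\subsection{Paper organization}
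Section \ref{sec:prob} sets up the model. Section \ref{sec:est} recalls the estimator and states the theorem, and Section \ref{sec:conc} notes two extensions. The identity and the proofs are in the Appendix.

\section{The problem}\label{sec:prob}

The assumptions are those of \cite{BDER}. Let $X=(X_m)_{m\ge0}$ be an irreducible aperiodic Markov chain on $\{1,\dots,N\}$, $N\ge3$, with transition matrix $P$, invariant distribution $\pi$ and any initial distribution $\lambda$. Distributions are written as row vectors. The gaps $\tau_1,\tau_2,\dots$ are iid with law $\mu$ on $\{0,1,2,\dots\}$ and independent of $X$. One observes $Y_k=X_{\tau_1+\dots+\tau_k}$ for $k=1,\dots,n$.

Given the gaps, a path $(i_1,\dots,i_n)$ has probability $(\lambda P^{\tau_1})_{i_1}\prod_{k=2}^n(P^{\tau_k})_{i_{k-1}i_k}$. Averaging over the independent gaps gives
\begin{equation}\label{path}
\mathbb P(Y_1=i_1,\dots,Y_n=i_n)=\nu_{i_1}Q_{i_1i_2}\cdots Q_{i_{n-1}i_n},
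\end{equation}
where $Q=\sum_{l\ge0}\mu(l)P^l$ and $\nu=\lambda Q$. Clearly $PQ=QP$ and $\pi Q=\pi$.

A set $S$ containing the support of $P$ is given, so that $P$ lies in the affine space
\[
\mathcal A(S)=\{A\in\mathbb R^{N\times N}:\ A\mathbf 1=\mathbf 1,\ A_{ij}=0\text{ for }(i,j)\notin S\}.
\]
The identifiability assumption is
\begin{equation}\label{ident}
\{A\in\mathcal A(S):\ AQ=QA\}=\{P\}.
\end{equation}

These assumptions exclude $\mu(0)=1$. Indeed, $Q=\id$ would force $\mathcal A(S)=\{P\}$, so $S$ would have one entry per row and the irreducible matrix $P$ would be a cyclic permutation, which is periodic. Thus $\mu(l)>0$ for some $l\ge1$, and $Q^m\ge\mu(l)^mP^{lm}>0$ entrywise for large $m$. So $Q$ is irreducible and \emph{$\pi$ is its only invariant distribution}.

\section{The transition kernel estimator}\label{sec:est}

Define the empirical frequencies
\[
F_{ij}=\frac1n\,\#\{1\le k<n:\ Y_k=i,\ Y_{k+1}=j\},\qquad
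\hat\pi_i=\sum_jF_{ij},\qquad \hat Q_{ij}=\frac{F_{ij}}{\hat\pi_i}.
\]
Let $\vect$ stack the columns of a matrix, and write $p=\vect(P)$, $q=\vect(Q)$, $\hat q=\vect(\hat Q)$. Put $\Delta(A)=\id\otimes A-A^\top\otimes\id$, so that
\[
\Delta(A)\vect(M)=\vect(AM-MA).
\]
Fix $p_0\in\vect(\mathcal A(S))$ and a matrix $\Phi$ with independent columns such that $\vect(\mathcal A(S))=p_0+\operatorname{Im}\Phi$. Whenever the inverse exists, set
\begin{equation}\label{L}
L(A)=\Phi\big[\Phi^\top\Delta(A)^\top\Delta(A)\Phi\big]^{-1}\Phi^\top\Delta(A)^\top .
\end{equation}
The estimator of \cite{BDER}, which minimizes $\|\Delta(\hat Q)a\|$ over $a\in p_0+\operatorname{Im}\Phi$, is
\begin{equation}\label{phat}
\hat p=\big[\id-L(\hat Q)\Delta(\hat Q)\big]p_0 .
\end{equation}
Give $\hat Q$ and $\hat p$ arbitrary values when their formulas are undefined. The proofs show that, almost surely, this happens for only finitely many $n$, so the choice affects none of the limits.

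Finally, let $\Sigma$ be the $N^2\times N^2$ matrix with entries
\[
\Sigma_{(i,j),(i',j')}=\delta_{ii'}\,Q_{ij}(\delta_{jj'}-Q_{ij'})/\pi_i ,
\]
the pairs being ordered as in $\vect$. The first statement is the classical inner layer, which we prove in full.

\begin{lemma}\label{lem:Q}
We have $\hat Q\to Q$ almost surely and $\sqrt n(\hat q-q)\overset{d}{\longrightarrow}\mathcal N(0,\Sigma)$.
\end{lemma}

The second is \cite[Theorem 3.2]{BDER}, with consistency in the almost sure sense.

\begin{theorem}\label{thm}
Under the assumptions of Section \ref{sec:prob}, $\hat p\to p$ almost surely and
\[
\sqrt n(\hat p-p)\overset{d}{\longrightarrow}\mathcal N(0,B\Sigma B^\top),
\]
where $B=L(Q)\Delta(P)=\Phi[\Phi^\top\Delta(Q)^\top\Delta(Q)\Phi]^{-1}\Phi^\top\Delta(Q)^\top\Delta(P)$.
\end{theorem}

\section{Conclusion}\label{sec:conc}

The probabilistic part of the proof uses only the path formula \eqref{path} and the fact that $Q$ has a unique invariant distribution, which is positive. Aperiodicity serves only to make $Q$ irreducible. Under \eqref{ident}, the theorem therefore holds for periodic irreducible $P$ too, as long as $Q$ is irreducible. This is the case when $\mu(1)>0$, since $Q\ge\mu(1)P$.

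The algebraic part uses only that $L$ is continuous at $Q$ and that $L(A)\Delta(A)\Phi=\Phi$. Both properties persist if the two factors $\Delta(A)^\top$ in \eqref{L} are replaced by $\Delta(A)^\top\Omega^\top\Omega$, for any matrix $\Omega$ such that $\Omega\Delta(Q)\Phi$ is injective. The same proof thus covers the weighted estimators $\hat p_\Omega$ of \cite[Section 3]{BDER}.

\section{Appendix}

\subsection{Technical lemma}
Put $W_{ij}=F_{ij}-\hat\pi_iQ_{ij}$. Fix $A\in\mathbb R^{N\times N}$ and center its rows:
\[
H_{ij}=A_{ij}-\sum_lQ_{il}A_{il},\qquad c=\max_{i,j}|H_{ij}|,\qquad h_k=H_{Y_kY_{k+1}}.
\]
Define
\[
Z_n=\frac1{\sqrt n}\sum_{k=1}^{n-1}h_k=\sqrt n\sum_{i,j}A_{ij}W_{ij},
\qquad
V_n=\frac1n\sum_{k=1}^{n-1}h_k^2=\sum_{i,j}F_{ij}H_{ij}^2\le c^2 .
\]
In both cases, the second expression comes from grouping the terms according to the value of $(Y_k,Y_{k+1})$.

\begin{lemma}\label{lem:id}
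For $z\in\mathbb C$ with $|z|=1$ and $n\ge4c^2$,
\begin{equation}\label{key}
\E\exp\Big(zZ_n-\frac{z^2}{2}V_n+\varepsilon_n\Big)=1,
\end{equation}
where the random variable $\varepsilon_n$ satisfies $|\varepsilon_n|\le c^3/\sqrt n$ and is real if $z$ is real.
\end{lemma}

\begin{proof}
Since $\sum_jQ_{ij}H_{ij}=0$, the matrix $R_{ij}=Q_{ij}(1+zH_{ij}/\sqrt n)$ satisfies $R\mathbf 1=\mathbf 1$. By \eqref{path},
\[
\E\prod_{k=1}^{n-1}\Big(1+\frac{zh_k}{\sqrt n}\Big)=\nu R^{n-1}\mathbf 1=1 .
\]
Now apply to each factor the bound $|\log(1+x)-x+x^2/2|\le|x|^3$, valid for complex $|x|\le1/2$.
\end{proof}

\subsection{Proofs}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:Q}}]
\emph{Take $z=1$.} Then \eqref{key} gives $\E e^{Z_n}\le C:=e^{c^2/2+c^3}$. By Markov's inequality, for every $t>0$,
\[
\mathbb P\Big(\sum_{i,j}A_{ij}W_{ij}>t\Big)\le Ce^{-t\sqrt n},
\]
which is summable in $n$. Letting $A$ have a single nonzero entry $\pm1$, we get $W\to0$ almost surely by the Borel--Cantelli lemma.

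Along a path, the numbers of arrivals at $j$ and of departures from $j$ differ by at most one, that is, $|\sum_iF_{ij}-\hat\pi_j|\le1/n$. Hence, almost surely,
\[
\big|\hat\pi_j-(\hat\pi Q)_j\big|\le\Big|\sum_iW_{ij}\Big|+\frac1n\longrightarrow0 .
\]
The vectors $\hat\pi$ are nonnegative with total mass $1-1/n$. Each of their limit points is thus an invariant distribution of $Q$, and so equals $\pi$. It follows that, almost surely,
\[
\hat\pi_i\to\pi_i>0,\qquad F_{ij}=W_{ij}+\hat\pi_iQ_{ij}\to\pi_iQ_{ij},\qquad \hat Q\to Q .
\]

\emph{Take $z=\iota:=\sqrt{-1}$}, with $A$ arbitrary. By the limit of $F$ just obtained, $V_n$ tends almost surely to
\[
v=\sum_{i,j}\pi_iQ_{ij}H_{ij}^2=\sum_{i,j,j'}\pi_iQ_{ij}(\delta_{jj'}-Q_{ij'})A_{ij}A_{ij'} .
\]
Since $|e^{\iota Z_n}|=1$, identity \eqref{key} and dominated convergence give
\[
\big|e^{v/2}\,\E e^{\iota Z_n}-1\big|\le\E\big|e^{v/2}-e^{V_n/2+\varepsilon_n}\big|\longrightarrow0 .
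\]
But $\E e^{\iota Z_n}$ is the characteristic function of $\sqrt n\,W$ at $A$. By L\'evy's theorem, $\sqrt n\,W$ converges in distribution to a centered Gaussian matrix with covariances $\delta_{ii'}\pi_iQ_{ij}(\delta_{jj'}-Q_{ij'})$. As $\hat Q_{ij}-Q_{ij}=W_{ij}/\hat\pi_i$ for large $n$, Slutsky's lemma gives the limit $\mathcal N(0,\Sigma)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm}}]
If $\Delta(Q)\Phi\beta=0$, then $p+\Phi\beta$ represents an element of $\mathcal A(S)$ that commutes with $Q$, so $\beta=0$ by \eqref{ident}. Thus $\Delta(Q)\Phi$ is injective, and $L$ is defined and continuous near $Q$. By Lemma \ref{lem:Q}, almost surely, $L(\hat Q)$ is defined for large $n$ and tends to $L(Q)$.

Since $L(\hat Q)\Delta(\hat Q)\Phi=\Phi$ and $p_0-p\in\operatorname{Im}\Phi$, we may replace $p_0$ by $p$ in \eqref{phat}. Moreover $\Delta(\hat Q)p=-\Delta(P)\hat q$ and $\Delta(P)q=0$. Therefore
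\[
\hat p-p=L(\hat Q)\,\Delta(P)\,(\hat q-q).
\]
Both assertions follow from this equality, Lemma \ref{lem:Q} and Slutsky's lemma.
\end{proof}

\end{document}
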